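# Robust Bloom Filters without Label Clusters: The Worst-Case Code Size for Sparse Co-occurrence Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bloom filter reduces multilabel classification with $L$ labels to $B$ binary problems. Cissé et al. made this reduction robust, with at most two label errors per wrong bit, when the labels other than a few hubs form mutually exclusive clusters. We assume only that the label co-occurrence graph is $d$-degenerate, which allows expanders and any number of hubs. For fixed $d$ and label sets of size at most $k$, we construct robust filters with $(1/C_k+o(1))\ln L$ bits as $L\to\infty$, where $C_k$ is the value of an explicit game. In the worst case over graphs, this constant is optimal as $d\to\infty$, even without robustness. With no bound on the size of label sets, the optimal worst-case code size is $(1+o(1))\ln d\,\ln L/2.2577\ldots$ when first $L$ and then $d$ tend to infinity. Earlier general bounds have $d$ in place of $\ln d$. For graphs of maximum degree $d$, the optimal worst-case size is $\Theta(d+\ln d\,\ln L)$ for all $2\le d<L$.

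## 1 Introduction

In multilabel classification (MLC), the output to predict is a subset of $L$ labels. When $L$ is large, training one classifier per label is expensive. Bloom filters [5] offer an alternative: each label receives a code of $B$ bits, a label set is represented by the bitwise OR of its codes, and one classifier is trained per bit. Two properties are then wanted. The code size $B$ should be small, and a few wrong bits should produce only a few wrong labels.

Cissé, Usunier, Artières and Gallinari [7] obtained both, starting from the observation that most pairs of labels never appear together. Their construction needs much more than this observation, as they point out. The most connected labels, called hubs, are set aside at the price of one classifier each, and the others must split into small mutually exclusive clusters. This can fail even if each label co-occurs with only three others: on an expander, their filter has $\Omega(L)$ bits. We ask what can be achieved from the sparsity of co-occurrences alone.

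We measure sparsity by the degeneracy $d$ of the co-occurrence graph, which puts no bound on individual degrees. For fixed $d$ and label sets of size at most $k$, we show that the guarantee of [7] holds with $(1/C_k+o(1))\ln L$ bits as $L\to\infty$, with decoding time polylogarithmic in $L$. The constant satisfies
$$\frac1{C_k}\sim\frac{\ln k}{J}\quad(k\to\infty),\qquad J=1+\sum_{i\ge1}\frac1i\ln\Big(1+\frac1i\Big)=2.2577\ldots$$
For comparison, the coefficient of $\ln L$ is nearly quadratic in $k$ without structure [8], and it is linear in $k$ in the known bound for general families of label sets [9].

We also prove a matching lower bound. For every $k$, there are graphs of bounded degree on which the required coefficient is arbitrarily close to $1/C_k$, even if the filter only has to be unambiguous. In this worst-case limit, neither hubs nor robustness have a first-order cost. Finally, we give bounds for all $2\le d<L$. They are tight in the worst case up to a constant for maximum degree $d$, and up to a factor $O(\ln d)$ for degeneracy $d$.

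Section 2 sets the framework and defines $C_k$. Section 3 gives the constructions and compares them to earlier work. Section 4 proves the lower bounds.

## 2 Bloom Filters on a Co-occurrence Graph

**Framework** Let $G$ be a graph on the $L$ labels, whose edges are the pairs that may co-occur. We write $N[\ell]$ for the set consisting of $\ell$ and its neighbors. A label set is *admissible* if it is a clique of $G$, possibly empty, with at most $k$ labels.

The graph is *$d$-degenerate* if its labels can be ordered so that each has at most $d$ earlier neighbors. Its cliques then have at most $d+1$ labels, so $k=d+1$ imposes no restriction, and there are at most $2^dL$ nonempty cliques. Graphs of maximum degree $d$ are $d$-degenerate. The model of [7], with $R_0$ hubs and clusters of size $R$, is $(R_0+R-1)$-degenerate.

**Bloom Filters** A filter of size $B$ assigns to each label $\ell$ a set $\mathbf e(\ell)\subseteq\{1,\dots,B\}$ of representative bits, of any cardinality. It encodes a label set by $\mathbf e(y)=\bigcup_{\ell\in y}\mathbf e(\ell)$. We identify sets of bits with binary vectors, and say that $\ell$ *joins* the bits of $\mathbf e(\ell)$.

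The filter is *unambiguous* if $\mathbf e$ is injective on admissible sets. It is *robust* if
$$|\mathbf e(y)\,\triangle\,\mathbf e(y')|\ \ge\ |y\,\triangle\,y'|\qquad\text{for all admissible }y,y'.\tag{1}$$
Suppose that a predicted vector $v$ is decoded to an admissible set $\hat y$ whose code is nearest to $v$. Then (1) and the triangle inequality give, for every admissible target $y$,
$$|\hat y\,\triangle\,y|\le2\,|v\,\triangle\,\mathbf e(y)|.\tag{2}$$
If targets are admissible almost surely, taking expectations gives $\mathbb H^L\le\frac{2B}{L}\mathbb H^B$, where $\mathbb H^L$ is the Hamming loss and $\mathbb H^B$ is the average error of the binary classifiers. This is the guarantee of [7, Theorem 1].

**The Information in One Bit** Let $h(p)=-p\ln p-(1-p)\ln(1-p)$. If labels join a bit independently with probability $q$, its value on a set of $t$ labels has entropy $h((1-q)^t)$. The density $q$ must be chosen before $t$ is known, which leads to the game
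$$C_k=\max_{\mu}\ \min_{1\le t\le k}\ \mathbb E_{q\sim\mu}\,h\big((1-q)^t\big)=\min_{\pi}\ \max_{q\in[0,1]}\ \sum_{t=1}^k\pi_t\,h\big((1-q)^t\big).\tag{3}$$
Here $\mu$ and $\pi$ are probability distributions on $[0,1]$ and $\{1,\dots,k\}$, and the equality is the minimax theorem. By Carathéodory's theorem, an optimal $\mu$ can be taken with finite support. Since $q=0$ and $q=1$ contribute nothing, we take this support inside $(0,1)$.

For example, $C_k\ge h(p)$ when $p^k=1-p$. Thus $\ln L/C_k$ is at most $1.05\log_2L$ for $k=2$, and at most $1.25\log_2L$ for $k=5$.

**Lemma 1** *As $k\to\infty$, $C_k=(1+o(1))J/\ln k$.*

*Proof* Let $\varphi(s)=h(\exp(-e^s))$. This function is unimodal with maximum $\ln2$. Expanding the logarithm and using Frullani's integral,
$$\int_{\mathbb R}\varphi=\int_0^\infty h(e^{-x})\frac{dx}x=1+\sum_{i\ge1}\frac1i\int_0^\infty\frac{e^{-ix}-e^{-(i+1)x}}x\,dx=J.$$
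With $1-q=\exp(-e^s)$, the payoff in (3) is $\varphi(s+\ln t)$. Taking $s$ uniform on $[-\ln k-A,A]$ gives $C_k\ge(\ln k+2A)^{-1}\int_{-A}^A\varphi$, and we choose $A=\sqrt{\ln k}$.

For the converse, let $t_0=\lceil\ln k\rceil$ and take $\pi_t=\ln\frac t{t-1}\big/\ln\frac k{t_0}$ for $t_0<t\le k$. Up to the normalization, the payoff is a Riemann sum of $\varphi$ with mesh at most $1/t_0$. The total variation of $\varphi$ is less than $2$, so $C_k\le(J+2/t_0)/\ln(k/t_0)$. □

## 3 From Label Centrality to Hash Functions and Robust Decoding

A sparse graph has few cliques, so random codes can separate disjoint cliques with few bits. The difficulty comes from cliques that overlap, since their common labels can hide the bits on which they should differ. A hub takes part in a great many such pairs. We therefore begin by grading the labels according to their centrality.

### 3.1 Label Layering

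Let $G$ be $d$-degenerate with $d\ge1$, and put $D=4d$. In a degeneracy order, call the later neighbors of a label its *children*. Working from the last label to the first, define the weights
$$w(\ell)=1+\frac1{2d}\sum_{\ell'\text{ child of }\ell}w(\ell').$$
Each label is a child of at most $d$ labels. Hence $\sum w\le L+\frac12\sum w$, that is, $\sum w\le2L$.

Given a width $W>0$, the *band* of $\ell$ is $b(\ell)=\lfloor\ln w(\ell)/W\rfloor$. Bands lie in $\{0,\dots,n-1\}$, where $n=\lfloor\ln(2L)/W\rfloor+1$. We also use a fictitious *root*, of band $n$, which is adjacent to every label. It has no code and belongs to no clique.

Let $N^\uparrow[\ell]=\{\ell'\in N[\ell]:w(\ell')\ge w(\ell)\}$. If $a$ is a lightest label of a clique, the whole clique is contained in $N^\uparrow[a]$.

**Lemma 2** *Every label satisfies $|N^\uparrow[\ell]|\le D$. If $c$ is a label or the root and $i\le b(c)$, then $N[c]$ contains at most $De^{W(b(c)-i+1)}$ labels of band at least $i$. Consequently, it contains at most $2^DDe^{W(b(c)-i+1)}$ cliques whose lowest band is $i$.*

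*Proof* Let $c$ be a label and $0<x\le w(c)$. At most $2d\,w(c)/x$ children of $c$ have weight at least $x$. Adding $c$ and its earlier neighbors, at most $D\,w(c)/x$ labels of $N[c]$ have weight at least $x$. Apply this with $x=w(c)$ and with $x=e^{Wi}$.

For the root, at most $2Le^{-Wi}\le e^{W(n-i)}$ labels have band at least $i$. To count cliques, choose a lightest label $a$ and then a subset of $N^\uparrow[a]$. □

### 3.2 Hash functions and decoding

Fix $d$, $k$ and $\eta>0$. In this subsection, $L$ is large and hidden constants may depend on $d,k,\eta$. We take $W=(\ln L)^{2/3}$, so that $n=O((\ln L)^{1/3})$.

The construction has three steps. Random *blocks* narrow each clique down to a short list. A *clearing* step stops light labels from hiding differences between heavier ones. Short *registers* then distinguish the members of each list.

**Blocks** Let $\mu$ be optimal in (3). For each $\tau\in\{0,\dots,n-1\}$, we create a block of bits that only labels of band at most $\tau$ may join. For each atom $q$ of $\mu$, the block contains a group of $m_q=\lceil(1+\eta)\mu(q)W/C_k\rceil$ bits, said to have density $q$. With $m=\sum_qm_q$, the blocks contain
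$$nm=(1+\eta+o(1))\frac{\ln L}{C_k}\tag{4}$$
bits in total.

A nonempty admissible set $u$ is *anchored* at a label or root $c$ if $u\subseteq N[c]$ and all labels of $u$ have band less than $b(c)$. Let $\alpha(u)$ be the lowest band in $u$. Given an assignment $f$ of block bits to labels, the *signature* of $(u,c)$ is the restriction of $f(u)=\bigcup_{\ell\in u}f(\ell)$ to the blocks $\alpha(u),\dots,b(c)-1$.

By Lemma 2, each band between $u$ and its anchor multiplies the number of candidates for $u$ by at most $e^W$. Each such band also adds one block to the signature. The next lemma shows that the two effects cancel.

**Lemma 3** *There is an assignment $f$ such that, for every $c$, $\alpha$ and $v$, at most $e^{2W}$ sets $u$ are anchored at $c$, have $\alpha(u)=\alpha$, and have signature $v$.*

*Proof* Let $\mathbb P_0$ be the law under which each label joins each permitted bit independently, with probability equal to the density of the bit. Let $P_t$ be the resulting law of one block on a set of $t$ permitted labels. Call a word of $\{0,1\}^m$ *$t$-rare* if its $P_t$-probability is at most $e^{-W}$.

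Choose a constant $\delta>0$ such that, for every atom $q$, every $1\le t\le k$, and $p=(1-q)^t$,
$$|z-p|\le k\delta\quad\Longrightarrow\quad-z\ln p-(1-z)\ln(1-p)\ge\frac{h(p)}{1+\eta}.$$
Suppose that, in each group, the fraction of zeros of a word is within $k\delta$ of $(1-q)^t$. Then its negative log-probability under $P_t$ is at least $\sum_qm_qh((1-q)^t)/(1+\eta)\ge W$, so the word is $t$-rare.

*Sampling.* We draw the codes in order of nonincreasing weight. The code $f(\ell)$ is drawn from $\mathbb P_0$, conditioned on the following event. For every set $S$ of previously coded neighbors of $\ell$, and every group of density $q$ that $\ell$ may join, the number of zeros of $f(S\cup\{\ell\})$ in the group is within $\delta m_q$ of $(1-q)$ times that of $f(S)$.

There are at most $2^D$ sets $S$ and $O(n)$ groups. By Hoeffding's inequality, each requirement fails with probability $e^{-\Omega(W)}$. So the conditioning event has probability at least $1/2$, whatever the previous codes. Writing $\mathbb P$ for the resulting law, we obtain two facts.

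1. If an event depends only on the codes of $j$ given labels, its probability under $\mathbb P$ is at most $2^j$ times its probability under $\mathbb P_0$.
2. If an admissible set $u$ has $t\ge1$ labels of band at most $\tau$, then block $\tau$ of $f(u)$ is $t$-rare. Indeed, adding these labels one at a time shows that each fraction of zeros is within $t\delta$ of $(1-q)^t$.

*Counting.* Fix $c$, $\alpha$ and $v=(v_\alpha,\dots,v_{b(c)-1})$. Let $U$ consist of the sets $u$ anchored at $c$, with $\alpha(u)=\alpha$, for which every $v_\tau$ is $|\{\ell\in u:b(\ell)\le\tau\}|$-rare. This family does not depend on $f$. By the second fact, it suffices to bound the number $X$ of sets in $U$ with signature $v$.

Put $M=2^DDe^W$. Under $\mathbb P_0$, condition on the codes of an arbitrary set $R$ of labels.

- A set $u\in U$ disjoint from $R$ has signature $v$ with probability at most $e^{-W(b(c)-\alpha)}$. By Lemma 2, these sets contribute at most $M$ to the conditional expectation of $X$.
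- Otherwise, let $\ell$ be a label of lowest band in $u\cap R$. The blocks $\alpha,\dots,b(\ell)-1$ of $f(u)$ do not depend on the codes of $R$, so the probability is at most $e^{-W(b(\ell)-\alpha)}$. Since $u\subseteq N[\ell]$, Lemma 2 bounds the total contribution by $M$ for each $\ell\in R$.

The conditional expectation of $X$ is therefore at most $(|R|+1)M$.

Now expand $X^r$ as a sum over $(u_1,\dots,u_r)\in U^r$. Summing over $u_r$ with $R=u_1\cup\dots\cup u_{r-1}$, and iterating, gives $\mathbb E_0X^r\le(krM)^r$. Each term involves at most $kr$ labels, so the first fact gives $\mathbb EX^r\le(2^kkrM)^r$.

Take $r=\lceil\ln^2L\rceil$. For large $L$ we have $e\,2^kkrM\le e^{2W}$, so Markov's inequality gives $\mathbb P(X>e^{2W})\le e^{-r}$. There are at most $(L+1)n2^{nm}=L^{O(1)}$ choices of $(c,\alpha,v)$, and a union bound concludes. □

**Clearing** Fix $f$ as in Lemma 3. We define final block codes $g(\ell)\subseteq f(\ell)$, from the highest band to the lowest.

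For sets $u,u'$ whose final codes are already defined, and $1\le j\le n$, let $T(u,u',j)$ be the first $2k$ positions in blocks $0,\dots,j-1$ at which $g(u)$ and $g(u')$ differ. If there are fewer, we take them all. The code $g(\ell)$ is obtained from $f(\ell)$ by deleting $T(u,u',j)$ for every $j$ and all sets $u,u'$ of neighbors of $\ell$ in bands strictly above $b(\ell)$.

These sets lie in $N^\uparrow[\ell]$, so each label loses at most $Z=2k\,4^Dn$ bits. Note that $T(u,u',j)$ does not depend on $\ell$, so all the labels concerned clear the same positions.

**Registers** We draw an arc from a label $a$ to a label $a'\ne a$ in either of two cases:

1. the labels $a$ and $a'$ lie in the same band and have a common neighbor in that band;
2. there are sets $u,u'$ anchored at the same $c$, with $\alpha(u)=\alpha(u')$ and with $f$-signatures at distance at most $2k(Z+1)$, such that $a$ is a lightest label of $u$ and $a'\in u'$.

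At most $(De^W)^2$ arcs of the first kind leave $a$. For the second kind, there are at most $2^D$ choices of $u$ and $D+1$ choices of $c$. The number of nearby signatures is at most
$$(nm+1)^{2k(Z+1)}=e^{O(n\ln\ln L)}=e^{o(W)}.$$
Each of them belongs to at most $e^{2W}$ sets $u'$, and each $u'$ has at most $k$ labels. So all out-degrees are at most $e^{3W}$ for large $L$.

The underlying undirected graph is then $2e^{3W}$-degenerate. Coloring it greedily gives each label a *fingerprint* of $O(W)$ bits, such that the two ends of every arc have different fingerprints.

The *name* of a label is a nonzero word of $O(W)$ bits that encodes its band and its fingerprint, with every bit repeated $2k$ times. Take a proper coloring of $G$ with $d+1$ colors, and create one register per color. The code $\mathbf e(\ell)$ consists of $g(\ell)$ together with the name of $\ell$, written in the register of its color. A clique has at most one label of each color, so each register shows either one name or zero.

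**Decoding and Robustness** Store the codes of all admissible sets in a binary trie. Given a predicted vector $v$, the decoder proceeds as follows:

a. *(Lookup)* Search the trie for each word within distance $k-1$ of $v$.

b. *(Prediction)* If a code is found, return its label set. Otherwise return the empty set.

This takes $O(B^k)$ operations.

**Theorem 1** *Fix $d,k\ge1$. As $L\to\infty$, every $d$-degenerate graph on $L$ labels has a robust filter for its cliques of size at most $k$, with*
$$B\le\Big(\frac1{C_k}+o(1)\Big)\ln L,$$
*uniformly over the graph. The decoder a.–b. satisfies (2).*

*Proof* The registers use $O(W)=o(\ln L)$ bits. Since $\eta>0$ is arbitrary, (4) gives the size bound. We show that the codes of distinct admissible sets $y,y'$ differ in at least $2k$ positions, which implies (1).

This is clear if some register differs, so assume that all registers agree. Each label of $y$ then has a *partner* in $y'$ with the same color, band and fingerprint, and conversely. A common label is its own partner.

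Let $\alpha$ be the lowest band that meets $y\triangle y'$. It contains two distinct partners. If it also contained a common label, these partners would be joined by an arc of the first kind, which is impossible. So band $\alpha$ contains no common label.

Let $c$ be a common label of lowest band above $\alpha$, or the root if there is none. Let $u$ and $u'$ be the parts of $y$ and $y'$ in bands $\alpha,\dots,b(c)-1$. They are disjoint and anchored at $c$, and $\alpha(u)=\alpha(u')=\alpha$.

A lightest label of $u$ and its partner in $u'$ are distinct and have the same fingerprint. They are therefore not joined by an arc of the second kind, so the two signatures differ in more than $2k(Z+1)$ positions. Clearing the labels of $u\cup u'$ affects at most $2kZ$ positions. Hence $T=T(u,u',b(c))$ has exactly $2k$ elements.

No other label of $y\cup y'$ has a bit in $T$. Labels of band at least $b(c)$ may not join the blocks that contain $T$. Labels of band less than $\alpha$ are common to $y$ and $y'$, so they are adjacent to all of $u\cup u'$ and have cleared $T$. Thus $\mathbf e(y)$ and $\mathbf e(y')$ differ at every position of $T$.

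Finally, with fewer than $k$ wrong bits the decoder returns $y$ exactly. With at least $k$ wrong bits, (2) holds because $|\hat y\triangle y|\le2k$. □

### 3.3 Filters for Every Number of Labels

Theorem 1 requires $L$ to be very large compared to $d$. We now give up the sharp constant to obtain bounds that hold for all parameters. Here hidden constants are absolute, $A$ is a sufficiently large absolute integer, and decoding is by exhaustive search for a nearest code. We use two standard tools.

**Isolation** Given $s\ge1$ labels, let $t$ be the power of two with $2s\le t<4s$. If each label joins a bit with probability $1/t$, exactly one of them joins with probability at least $\frac st(1-\frac st)\ge\frac18$. Such a bit separates any two disjoint sets whose union consists of these labels. By the Chernoff bound, $M$ independent trials with success probability at least $1/8$ yield fewer than $M/16$ successes with probability at most $e^{-M/64}$.

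**Local Lemma** Consider independent variables and finitely many bad events, where the event $E$ is determined by $\nu(E)\ge1$ of the variables. All bad events can be avoided if, for each variable,
$$\sum_{E\text{ using this variable}}\mathbb P(E)\,e^{\nu(E)}\le\frac12.\tag{5}$$
This is the general Lovász local lemma [2, Lemma 5.1.1] with weights $x_E=\mathbb P(E)e^{\nu(E)}$, since $1-x\ge e^{-2x}$ on $[0,1/2]$.

**Theorem 2** *Let $2\le d<L$, and let all cliques of $G$ be admissible.*

*(i) If $G$ has maximum degree at most $d$, it has a robust filter of size $O(d+\ln d\,\ln L)$.*

*(ii) If $G$ is $d$-degenerate, it has a robust filter of size $O(d\ln d+\ln^2d\,\ln L)$.*

*Proof of (i)* We build one filter for disjoint pairs of cliques and one for intersecting pairs, and concatenate them.

*Disjoint pairs.* For each power of two $t\le16d$, create $m_t=\lceil A(\ln L+t\ln(16ed/t))\rceil$ random bits of density $1/t$. There are at most $2L(16ed/t)^t$ cliques with at most $t$ labels. By isolation and a union bound, the bits can be chosen so that all disjoint cliques $y,y'$ with $2|y\cup y'|\le t<4|y\cup y'|$ are separated by at least $m_t/16\ge|y\cup y'|$ of them. In total, $\sum_tm_t=O(d+\ln d\,\ln L)$.

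*Intersecting pairs.* Draw eight independent uniform colorings of the labels with $Q=Ad$ colors each. Create one bit for each color of each coloring, joined by the labels of that color. There are two kinds of bad events:

1. two given adjacent labels have the same color in a given coloring;
2. a given set $S$ of $s\ge2$ neighbors of some label receives at most $3s/4$ colors in each of the eight colorings.

In the second case, at least $s/4$ labels of $S$ repeat an earlier color in each coloring. This has probability at most $(2^s(s/Q)^{s/4})^8$. A label belongs to at most $d\binom ds\le(ed/s)^{2s}$ such sets. So the sum in (5) is at most
$$\frac{e^2}A+\sum_{s\ge2}\Big(\frac{2^8e^{10}}{A^2}\Big)^s\le\frac12,$$
and all bad events can be avoided.

If distinct cliques $y,y'$ share a label, then $S=y\triangle y'$ consists of neighbors of that label. In some coloring $S$ receives more than $3|S|/4$ colors, so more than $|S|/2$ colors appear exactly once on $S$. The coloring is proper, so none of these colors appears on $y\cap y'$, and each separates $y$ from $y'$. Doubling every bit gives (1) with $O(d)$ bits. □

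*Proof of (ii)* Use the bands of Section 3.1 with $W=\ln D+\ln(2L)/d$. Then $n\le d+1$, $D\le e^W$ and $nW=O(\ln L)$. Put $\kappa=\lceil AW\rceil$.

We keep the $d+1$ registers, but define fingerprints using only arcs of the first kind. A name now consists of a nonzero word of $O(W)$ bits encoding the band and the fingerprint, followed by $\kappa$ uniformly random bits.

For each dyadic interval $I\subseteq\{0,\dots,n-1\}$ and each power of two $t\le16d$, we add $\kappa|I|$ *window bits*. Labels with band in $I$ join them independently with probability $1/t$, and other labels do not join them. The total size is
$$O(dW+n\kappa\ln^2d)=O(d\ln d+\ln^2d\,\ln L).$$

*Choosing the random bits.* Let $I^+$ be the dyadic interval of length $2|I|$ that contains $I$. Consider triples $(I,u,u')$ in which $u,u'$ are disjoint cliques with bands in $I$, not both empty, and contained in $N[c]$ for some label or root $c$ with $b(c)\in I^+$. Write $j=|I|$ and $s=|u\cup u'|$. The triple is *bad* if the window bits of $I$ and the random register bits together separate $u$ from $u'$ in fewer than $\kappa(j+s)/32$ positions.

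There are $\kappa j$ window bits of the density required for isolation. The two cliques also use at least $s/2$ registers, and each random bit of these registers separates them with probability $1/2$. So the triple is bad with probability at most $e^{-\kappa(j+s)/128}$.

Fix a label and the values $j,s$, and count the triples that contain this label. The interval $I$ is determined. By Lemma 2, there are at most $1+De^{2jW}\le e^{4jW}$ choices of $c$. The same bound holds for a lightest label of $u$, and for one of $u'$, allowing for an empty clique. There are at most $(s+1)D^s\le e^{2sW}$ choices for the other labels. This gives at most $e^{12W(j+s)}$ triples. Treating all the random bits of one label as one variable, (5) holds for large $A$. We fix the bits so that no triple is bad.

*Distance.* Let $y,y'$ be cliques. If a label of $y\triangle y'$ shares its band with a common label, then its register differs between $y$ and $y'$, by the choice of fingerprints.

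Partition the bands that contain no common label into maximal dyadic intervals. For such an interval $I$, the interval $I^+$ contains the band of a common label or of the root. So the parts $u,u'$ of $y,y'$ in $I$ form one of the triples above, unless both are empty. The triple is not bad, and each register has $\kappa$ random bits. Hence the number of window bits of $I$ separating $u$ from $u'$, plus the number of registers separating them, is at least $|u\cup u'|/32$.

These window bits also separate $y$ from $y'$. So do these registers, because names record bands. Each register is counted at most twice overall, so the codes of $y$ and $y'$ differ in at least $|y\triangle y'|/64$ positions. Repeating each bit 64 times gives (1). □

### 3.4 Comparison to Related Works

When $G$ is complete, unambiguous filters are the superimposed codes of Kautz and Singleton [14], which Ubaru and Mazumdar applied to MLC [17]. For fixed $k$ and large $L$, their optimal size lies between orders $k^2\ln L/\ln k$ [8] and $k^2\ln L$.

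The closest general result is that of Gonen, Langberg and Sprintson [9]. They identify a member of an arbitrary family $\mathcal F$ of sets of size at most $k$ with $O(k\ln|\mathcal F|)$ bits, which is $O(k\ln L)$ in the regime of Theorem 1. Registers alone, holding the full identity of each label, give $O(d\ln L)$. Cover-free families adapted to a graph or hypergraph are studied by Idalino and Moura [11] and by Parida and Moura [15]. We know of no earlier bound with a logarithmic dependence on $k$ or $d$ for all sparse graphs.

The compressed sensing reduction of Hsu et al. [10] has real-valued targets and a regret guarantee. Like [7], we bound label errors in terms of bit errors, and we make no claim about how easily the bits can be learned.

Several of our tools have earlier sources. The weights $w$ are a form of Katz centrality [13], and layering a sparse graph is a standard device [4]. The moment computation in Lemma 3 follows the approach of Janson, Oleszkiewicz and Ruciński [12]. Geometrically spaced densities, and the principle that a test is useful at few scales, come from radio broadcasting [3, 1]. Bshouty [6] uses an entropy form of this principle for partial detection in group testing, and Section 4 rests on the same idea. The constant $J$ appears, measured in bits, in Pettie and Wang's analysis of cardinality sketches [16].

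## 4 Lower Bounds

Counting cliques gives a lower bound of order only $d+\ln L$. To do better, we build a sparse graph on which every possible bit behaves almost like a random bit of the same density, for all clique sizes at once.

**Theorem 3** *Let $L\ge k\ge1$ and $0<\varepsilon\le1/6$. There is a graph on $L$ labels, of maximum degree at most $65\,k\ln(ek)\,\varepsilon^{-2}\ln(1/\varepsilon)$, such that every filter that is unambiguous on its cliques of size at most $k$ satisfies*
$$B\ge\frac{\ln(L/(16k))}{C_k+h(3\varepsilon)}.$$

*Proof* Put $a=\ln(1/\varepsilon)$, $\rho=5a\ln(ek)/\varepsilon^2$ and $N=\lceil\rho L/k\rceil$. Draw $N$ tuples of $k$ labels each, with all entries independent and uniform. For each $t\le k$, cut every tuple into $\lfloor k/t\rfloor$ disjoint *pieces* of length $t$, ignoring any remainder. For a given $t$, this yields at least $\rho L/(2t)$ independent pieces.

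*Every set of labels looks random.* A piece avoids a set $S$ of labels with probability $p_t(S)=(1-|S|/L)^t$. By Hoeffding's inequality, the fraction of pieces avoiding $S$ deviates from $p_t(S)$ by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2\rho L/t}$.

Let $s_t=\min(L,\lceil aL/t\rceil)$. The number of sets of size at most $s_t$ is at most $(eL/s_t)^{s_t}\le e^{2a\ln(ek)L/t}$. So such a deviation occurs, for some $t$ and some $|S|\le s_t$, with probability at most $2k(ek)^{-3}<1/4$.

Suppose that none occurs. A set $S$ with $|S|>s_t$ contains a set $S'$ of size $s_t$, and $p_t(S)\le p_t(S')\le\varepsilon$. At most a fraction $2\varepsilon$ of the pieces avoid $S'$, and hence at most that fraction avoid $S$. So the deviation is at most $2\varepsilon$ for every $S$ and $t$.

*Bounding the degree.* Discard a tuple if one of its labels occurs at least $12\rho$ times in the other tuples. For a given entry, this number of occurrences is binomial with mean at most $2\rho$. By the Chernoff bound, a tuple is discarded with probability at most $k2^{-12\rho}\le\varepsilon/4$. By Markov's inequality, more than $\varepsilon N$ tuples are discarded with probability at most $1/4$.

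Fix an outcome that avoids both failures, and let $G$ join any two distinct labels of a surviving tuple. Each label lies in at most $13\rho$ surviving tuples, so the maximum degree is at most $13\rho k$, as claimed.

*Entropy.* Let $Y_t$ be the label set of a uniformly chosen piece of length $t$ from the surviving tuples. It is a nonempty admissible set, and for every $S$,
$$\big|\mathbb P(Y_t\cap S=\emptyset)-p_t(S)\big|\le3\varepsilon.\tag{6}$$
A given value of $Y_t$ can come from at most $13\rho$ tuples, so its probability is at most $13\rho/((1-\varepsilon)N)\le16k/L$. The Shannon entropy therefore satisfies $H(Y_t)\ge\ln(L/(16k))$.

Take an unambiguous filter. Let $S_j$ be the set of labels that join bit $j$, and let $q_j=|S_j|/L$. Recall that $|h(p)-h(p')|\le h(\delta)$ when $|p-p'|\le\delta\le1/2$. By injectivity, subadditivity of entropy and (6),
$$\ln\frac L{16k}\le H(\mathbf e(Y_t))\le\sum_{j=1}^B\Big(h\big((1-q_j)^t\big)+h(3\varepsilon)\Big).$$
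Averaging over $t$ with an optimal $\pi$ from (3) bounds the right-hand side by $B(C_k+h(3\varepsilon))$. □

**Optimal Code Size** Let $B^+(L,d,k)$ be the least size that suffices for a robust filter on every $d$-degenerate graph. Let $B^-(L,d,k)$ be the least size that suffices for an unambiguous filter on every graph of maximum degree at most $d$. Clearly $B^-\le B^+$.

**Corollary 1** *In (i) and (ii), $B$ denotes either $B^+$ or $B^-$, and $\operatorname{Lim}$ denotes either $\liminf$ or $\limsup$ as $L\to\infty$.*

*(i) For every $k\ge1$,*
$$\lim_{d\to\infty}\ \operatorname{Lim}\frac{B(L,d,k)}{\ln L}=\frac1{C_k}.$$

*(ii) When all cliques are admissible,*
$$\lim_{d\to\infty}\ \operatorname{Lim}\frac{B(L,d,d+1)}{\ln d\,\ln L}=\frac1J.$$

*(iii) For all $2\le d<L$, we have $B^-(L,d,d+1)=\Theta(d+\ln d\,\ln L)$. Thus, in the worst case over graphs, Theorem 2(i) is optimal up to a constant and Theorem 2(ii) up to a factor $O(\ln d)$.*

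*Proof* The upper bounds follow from Theorems 1 and 2 and Lemma 1. For the lower bound in (i), apply Theorem 3 with an arbitrarily small $\varepsilon$.

For (ii), apply it with $\varepsilon=1/\ln^2d$ and $k=\lfloor d/\ln^7d\rfloor$. For large $d$, the maximum degree is at most $d$ and $16k\le d$. Moreover, $C_k+h(3\varepsilon)=(1+o(1))J/\ln d$ by Lemma 1. So, as $d\to\infty$ and uniformly in $L>d$,
$$B^-(L,d,d+1)\ge(1-o(1))\,\frac{\ln d\,\ln(L/d)}J.\tag{7}$$

For (iii), a clique on $d+1$ labels together with isolated labels forces $B\ge d+1$. Since $\ln^2d=O(d)$, this and (7) give the claim for all large $d$. For bounded $d$, it suffices to note that distinct labels need distinct codes, so $B\ge\log_2L$. □

These lower bounds concern the worst graph, and a particular graph may admit a shorter filter. The factor $\ln d$ between the two bounds for degenerate graphs remains open when $L$ is not large compared to $d$.
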